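\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Triangular Sections of the Convex Hull for Set-Point Tracking with Energy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage unit cannot charge and discharge at once, so the epigraph of its single-period tracking error is nonconvex. Morales recently described its convex hull by one second-order cone inequality, which defines a parabolic cylinder. We give a simpler proof of this theorem. Once the affine part of the error is absorbed into the epigraph variable, the set-point disappears, and each horizontal section of the proposed hull is a triangle whose vertices satisfy complementarity. The theorem follows because a triangle is the convex hull of its vertices. The argument covers every set-point and gives the hull itself, with no closure.
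\end{abstract}

\section{Introduction}\label{sec:intro}
Convex storage models can produce schedules that no device can follow, because they allow both operating modes in one period~\cite{arroyo}. Convex hulls tell how far such models can be tightened. For the operating constraints, single-period hulls are due to Pozo~\cite{pozo} and Elgersma \emph{et al.}~\cite{elgersma}. For the objective of set-point tracking, Morales~\cite[Thm.~1]{morales} proves that the hull is given by a parabolic cylinder. That proof, the simplest we know of, builds two feasible points from the throughput and the slack of a given point, and verifies through a quadratic identity that they average to it. Related hulls are obtained from perspective functions by Ceria and Soares~\cite{ceria}, for orthogonal disjunctions by Tawarmalani \emph{et al.}~\cite{tawarmalani}, and for positive definite quadratics with at most one active variable in~\cite[Sec.~3.1.2]{wei} and the works cited there. Reaching the cylinder along these lines requires a general convexification theorem and then its specialization.

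This letter proves the theorem of~\cite{morales} by choosing a coordinate in which the hull is a stack of triangles (Section~\ref{sec:hull}). Both ingredients are classical. Affine normalization is common in convexification, see, e.g.,~\cite{modaresi}. The triangle is the nonnegative, planar case of the fact that the vectors of the Euclidean unit ball with at most one nonzero entry have the $\ell_1$ unit ball as their convex hull~\cite[Sec.~2]{argyriou}. Our contribution is to observe that the theorem reduces to this triangle. No result from the references is used in the proofs.

\section{Set-Point Tracking Problem}\label{sec:problem}
In each period, the storage discharges at power $p^d \geq 0$ or charges at power $p^c \geq 0$, so that $p^d p^c = 0$. Given a set-point $p^s \in \mathbb{R}$, it incurs the error $(p^d - p^c - p^s)^2$. The tracking problem minimizes the sum of these errors over a horizon, subject to power and state-of-charge limits~\cite{pozo}. Bounding the error of one period by a variable $z$ leads to the set
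\begin{multline}\label{eq:E}
\mathcal{E} := \big\{(z, p^d, p^c) \in \mathbb{R} \times \mathbb{R}^2_{\geq 0} : \\
z \geq (p^d - p^c - p^s)^2, \ p^d p^c = 0\big\}.
\end{multline}
As in~\cite{morales}, the power limits are not part of $\mathcal{E}$; they are added in Section~\ref{sec:limits}.

\section{The Convex Hull and Its Sections}\label{sec:hull}
The cylinder of~\cite{morales} is the graph of
\begin{equation}\label{eq:cylinder}
g_{\mathcal{C}}(p^d, p^c) := (p^d + p^c)^2 - 2p^s(p^d - p^c) + (p^s)^2.
\end{equation}
This function has the same affine part as the tracking error. We remove that part from $z$ by setting
\begin{equation}\label{eq:w}
w := z + 2p^s(p^d - p^c) - (p^s)^2.
\end{equation}

\begin{theorem}[Morales~\cite{morales}]\label{thm:hull}
For every $p^s \in \mathbb{R}$, $\conv(\mathcal{E})$ equals
\[
\mathcal{K} := \big\{(z, p^d, p^c) \in \mathbb{R} \times \mathbb{R}^2_{\geq 0} : z \geq g_{\mathcal{C}}(p^d, p^c)\big\}.
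\]
\end{theorem}

\begin{proof}
Replacing $z$ with $w$ is an invertible affine change of coordinates, so it preserves convex hulls. It turns $\mathcal{K}$ into the convex set
\[
p^d, p^c \geq 0, \qquad (p^d + p^c)^2 \leq w,
\]
and $\mathcal{E}$ into the part of this set where $p^d p^c = 0$, since $(p^d - p^c)^2 = (p^d + p^c)^2$ there. Hence $\conv(\mathcal{E}) \subseteq \mathcal{K}$. At each height $w \geq 0$, the section of $\mathcal{K}$ is the triangle with vertices $(0,0)$, $(\sqrt{w}, 0)$, and $(0, \sqrt{w})$, which coincide if $w = 0$. All three satisfy $p^d p^c = 0$, so $\mathcal{K} \subseteq \conv(\mathcal{E})$.
\end{proof}

In words, each section of $\mathcal{E}$ consists of the two legs of a right triangle, and the hull fills the triangle in (Fig.~\ref{fig:sections}). This also explains the formula~\eqref{eq:cylinder}: the cut $z \geq g_{\mathcal{C}}$ is the inequality of the hypotenuse, $p^d + p^c \leq \sqrt{w}$, squared.

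\begin{figure}
\centering
\begin{tikzpicture}[x={(1.0cm,-0.20cm)}, y={(-0.80cm,-0.28cm)}, z={(0cm,1.15cm)}, line join=round]
  \foreach \r in {0.7,1.15,1.5} {
    \fill[violet, opacity=0.15] (0,0,{\r*\r}) -- (\r,0,{\r*\r}) -- (0,\r,{\r*\r}) -- cycle;
    \draw[violet] (\r,0,{\r*\r}) -- (0,\r,{\r*\r});
    \draw[very thick] (\r,0,{\r*\r}) -- (0,0,{\r*\r}) -- (0,\r,{\r*\r});
  }
  \draw[domain=0:1.6, samples=30, smooth] plot (\x,0,{\x*\x});
  \draw[domain=0:1.6, samples=30, smooth] plot (0,\x,{\x*\x});
  \draw[->] (0,0,0) -- (1.6,0,0) node[right, font=\scriptsize]{$p^d$};
  \draw[->] (0,0,0) -- (0,1.6,0) node[left, font=\scriptsize]{$p^c$};
  \draw[->] (0,0,0) -- (0,0,2.6) node[above, font=\scriptsize]{$w$};
  \node[font=\scriptsize] at (0,0,-0.65) {(a)};
\end{tikzpicture}\hfill
\begin{tikzpicture}[line join=round]
  \fill[violet!15] (0,0) -- (2,0) -- (0,2) -- cycle;
  \draw[->] (0,0) -- (2.4,0) node[right, font=\scriptsize]{$p^d$};
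  \draw[->] (0,0) -- (0,2.5) node[above, font=\scriptsize]{$p^c$};
  \draw[violet] (2,0) -- (0,2);
  \draw[very thick] (2,0) -- (0,0) -- (0,2);
  \fill (0,0) circle (1.8pt) (2,0) circle (1.8pt) (0,2) circle (1.8pt);
  \node[below, font=\scriptsize] at (2,0) {$\sqrt{w}$};
  \node[left, font=\scriptsize] at (0,2) {$\sqrt{w}$};
  \node[font=\scriptsize] at (1,-0.75) {(b)};
\end{tikzpicture}
\caption{Sections of $\mathcal{E}$ (thick) and $\mathcal{K}$ (shaded) at constant $w$; the picture is the same for all $p^s$. (a) Three sections. (b) One section seen from above.}
\label{fig:sections}
\end{figure}

\paragraph*{What is simplified?} The inclusion $\conv(\mathcal{E}) \subseteq \mathcal{K}$ holds for the same reason as in~\cite{morales}; the gain is in the converse. There, \cite{morales} introduces the throughput $r = p^d + p^c$ and the slack $\delta = z - g_{\mathcal{C}}$, sets aside the case $r = 0$, defines the weight $p^d/r$, constructs two points of $\mathcal{E}$, and expands the weighted mean of their errors to recover $g_{\mathcal{C}}$. Here, the single substitution~\eqref{eq:w} replaces these steps. The points being averaged have the same $w$ as the point they represent, so there is no slack to carry and no mean error to compute.

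The two decompositions agree on the cylinder $z = g_{\mathcal{C}}$ and differ in the interior of $\mathcal{K}$. For example, take $p^s = 1$ and $(z, p^d, p^c) = (10, 1, 1)$. In~\cite{morales}, this point is the midpoint of $(6,2,0)$ and $(14,0,2)$. Here, it is the centroid of $(10,0,0)$, $(4,3,0)$, and $(16,0,3)$, and the same three points generate the whole section $w = 9$.

\subsection{Power Limits: Sections Along the Mode Variable}\label{sec:limits}
For completeness, we also derive the companion result~\cite[Prop.~1]{morales}. The argument is the standard one for perspectives~\cite{ceria}, written in the coordinate $w$. Given limits $\overline{P}^d, \overline{P}^c > 0$, let $\mathcal{M}$ consist of the points of $\mathcal{E}$ together with a mode $u \in \{0,1\}$ such that
\begin{equation}\label{eq:limits}
0 \leq p^d \leq \overline{P}^d (1-u), \qquad 0 \leq p^c \leq \overline{P}^c u.
\end{equation}

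\begin{proposition}[Morales~\cite{morales}]\label{prop:limits}
With $0/0$ read as $0$, the set $\conv(\mathcal{M})$ is described by $u \in [0,1]$, \eqref{eq:limits}, and
\begin{equation}\label{eq:persp}
w \geq \frac{(p^d)^2}{1-u} + \frac{(p^c)^2}{u}.
\end{equation}
\end{proposition}

\begin{proof}
The sections of $\mathcal{M}$ at $u = 0$ and $u = 1$ are
\begin{align*}
\mathcal{M}_0 &= \big\{(w, p^d, 0) : 0 \leq p^d \leq \overline{P}^d, \ w \geq (p^d)^2\big\},\\
\mathcal{M}_1 &= \big\{(w, 0, p^c) : 0 \leq p^c \leq \overline{P}^c, \ w \geq (p^c)^2\big\}.
\end{align*}
Both are nonempty and convex, so the section of $\conv(\mathcal{M})$ at $u \in [0,1]$ is $(1-u)\mathcal{M}_0 + u\mathcal{M}_1$. For $u \in \{0,1\}$, this is the claim. For $0 < u < 1$, the scaling turns the power bounds into~\eqref{eq:limits}, and the lower bounds on the first coordinate into $(p^d)^2/(1-u)$ and $(p^c)^2/u$. Adding the two sets adds these lower bounds, which gives~\eqref{eq:persp}.
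\end{proof}

\section{Conclusions}\label{sec:conclusions}
The set-point enters the single-period epigraph only through an affine shear. With the shear undone, the hull can be taken one height at a time, and at each height it is a triangle. The hypotenuses of these triangles sweep out the parabolic cylinder of~\cite{morales}.

\end{document}
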